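# A Second-Moment Efficiency Bound for Design-based Inference, and an Estimator That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** For experiments with complex designs, it is known how to find the most precise member of a class of regression estimators. But is there a most precise estimator when no class is imposed? This paper gives an answer for fixed potential outcomes with bounded fourth moments. The benchmark is a minimax oracle who is told any chosen list of linear and quadratic summaries of the outcomes, identified or not, and who may use any estimator. The oracle's asymptotic mean squared error is shown to equal a least favorable Gaussian kriging variance. A single estimator, which is not told the summaries' values, attains this bound uniformly over outcomes. The design must have pairwise overlap and root-$n$ Horvitz-Thompson estimators. In addition, either those estimators are asymptotically normal and the list has bounded length, or the assignments satisfy convex concentration and the list has length $\exp\{o(\sqrt n/\log n)\}$. Optimal regression adjustment attains the bound for some lists and misses it by an arbitrarily large factor for others. Finally, a design with the same pairwise assignment probabilities as coin flipping is given in which no estimator matches the oracle.

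## 1 Introduction

Claims of optimality in design-based inference usually refer to a class of estimators. Middleton (2018), building on Lin (2013), derived the best coefficient in a class of generalized regression estimators for arbitrary designs. Chang (2023) obtained optimality within parametric classes of nonlinear adjustments. Sinai, Lei, Luo and Zheng (2026) did so within classes of working models under strongly Rayleigh sampling, and Zhao (2026) optimized over a family of control variates. Such results leave open whether an estimator outside the class could do better.

There is a classical reason for restricting the class. Godambe (1955) showed that a uniformly best linear unbiased estimator generally does not exist. The bounds of Godambe and Joshi (1965), Hahn (1998) and Armstrong (2022) avoid the difficulty by drawing outcomes from a superpopulation. Minimax theory keeps outcomes fixed and studies the worst case over one large set of them (Chen, Valiant and Valiant, 2020; Aronow and Lopatto, 2026; Hull, 2026; Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026; Sudijono, Dobriban and Tchetgen Tchetgen, 2026). It does not say how much precision is available for the population at hand.

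This paper develops a bound that depends on that population, applies to general designs, and holds against all estimators. The analyst chooses a list of linear and quadratic summaries of the potential outcomes, much as covariates are chosen for Hahn's bound. An oracle learns their approximate values and then uses the minimax estimator. Outcomes have bounded fourth moments, and the design and list must satisfy Assumptions 1–4 below. There are four contributions.

First, the oracle's asymptotic risk is determined, including the constant. It is the largest kriging variance among diffuse Gaussian laws that match the summaries.

Second, one feasible estimator matches the oracle uniformly over outcomes (Theorem 4.7). This holds even though summaries such as the covariance between $y_{0i}$ and $y_{1i}$ cannot be estimated. It follows that the estimator does no harm relative to any estimator, biased or nonlinear, whose risk is given by a continuous formula in the summaries. The argument grows out of an observation in Section 3.4 of Middleton (2018): a difference of two variances can be identified when neither variance is.

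Third, the bound is evaluated in two settings. Middleton's optimal variance is the bound for the summaries that appear in its own formula. For independent identical blocks, summarized by their mean and covariance, the designs in which regression on intercepts is always efficient are characterized.

Fourth, the covariance matrix of the design is shown not to determine whether efficient estimation is possible.

The results concern mean squared error. The bound does not exploit information beyond the listed summaries, such as knowledge that outcomes are binary. The efficient estimator is obtained from a minimax argument, and no fast algorithm or limiting distribution is claimed for it.

### 1.1 Plan of the paper

Section 2 gives notation and assumptions. Section 3 defines the bound and shows that the oracle cannot beat it. Section 4 shows that it is attained without an oracle. Section 5 compares it with regression adjustment, and Section 6 gives the counterexample. Two technical proofs are in the Appendix.

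## 2 Framework

This section adopts the stacked notation of Middleton (2018) and states the conditions on the design.

### 2.1 The Neyman causal model

There are $n$ units. The fixed schedule $y=(-y_0',y_1')'\in\mathbb R^{2n}$ lists the negated control outcomes and then the treatment outcomes. The average treatment effect is $\delta=n^{-1}1'y$.

The random vector $R\in\{0,1\}^{2n}$ indicates the observed entries, and $\mathbf R=\operatorname{diag}(R)$. Its law, the design, is known. A unit need not be observed in either arm, so contrasts between two exposures under interference are included. Write
$$\pi_i=\mathrm ER_i,\quad \pi_{ik}=\mathrm ER_iR_k,\quad w_i=R_i/\pi_i,\quad \xi=w-1,\quad \mathbf d=\mathrm E\,\xi\xi'.$$

An estimator $T$ is any measurable function of $(R,\mathbf Ry)$. Its risk is
$$r(T,y)=n\,\mathrm E(T-\delta)^2 .$$
The Horvitz-Thompson (HT) estimator is $\widehat\delta^{HT}=n^{-1}w'y$. It has scaled error $H_y=n^{-1/2}\xi'y$ and risk $n^{-1}y'\mathbf dy$.

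Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\circ$ the entrywise product. The notation $[x]_\tau$ means entrywise truncation to $[-\tau,\tau]$. For a positive integer $B$, let
$$\mathcal Y_B=\Big\{y:\sum_i y_i^4\le nB^4\Big\}.$$
Every $y\in\mathcal Y_B$ satisfies
$$|y|^2\le 2nB^2,\qquad \|y\|_\infty^2\le B^2\sqrt n,\qquad |y-[y]_\tau|^2\le nB^4/\tau^2. \tag{1}$$
Constants $C$ depend only on the constants in the assumptions and on quantities fixed in the statement being proved.

### 2.2 Conditions on the design

**Assumptions:**

1. (Pairwise overlap) For some $p>0$ and all $n$, every $\pi_i\ge p$, and every $\pi_{ik}$ is either $0$ or at least $p$.
2. (Root-$n$ HT estimators) For some $\lambda$ and all $n$, $\|\mathbf d\|\le\lambda$.
3. One of the following holds.
   - (a) (Normal HT estimators) Along any subsequence, if $y\in[-1,1]^{2n}$ and $n^{-1}y'\mathbf dy\to\sigma^2\ge0$, then $H_y\xrightarrow{d}N(0,\sigma^2)$.
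   - (b) (Convex concentration) For some $\kappa$ and all $n$, every convex 1-Lipschitz $f$ satisfies $\mathrm E\,e^{x(f(R)-\mathrm Ef(R))}\le e^{\kappa x^2}$ for all real $x$.

Assumptions 2 and 3(a) are versions of Middleton's conditions on HT estimators, imposed here for all schedules at once. Call a positive sequence *moderate* if it is bounded, when working under 3(a), or $o(\sqrt n)$, when working under 3(b).

**Remark 1.** Suppose $R$ is generated from independent variables $\omega_k$, each affecting at most $\Delta$ indicators, with each indicator depending on at most $\Delta$ of them. Let $v$ be a subgradient of $f$ at $R(\omega)$, and let $\alpha_k$ sum $|v_i|$ over the indicators affected by $\omega_k$. Then
$$f(R(\omega))-f(R(\omega^*))\le\sum_k\alpha_k\mathbf 1\{\omega_k\ne\omega_k^*\},\qquad |\alpha|\le\Delta.$$
For bounded $\Delta$, Talagrand's (1995) convex distance inequality therefore gives 3(b). The same argument applies to independent random permutations (McDiarmid, 2002). This covers Bernoulli, complete, paired and block randomization, clusters of bounded size, and neighborhood exposures under independent assignment in networks of bounded degree.

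Assumption 3 is used only through the next lemma.

**Lemma 2.1.** *Under Assumptions 1–3:*

*(i) For each $B$, $\ \lim_{L\to\infty}\limsup_n\sup_{y\in\mathcal Y_B}\mathrm E[H_y^2;|H_y|>L]=0$.*

*(ii) Let $Q=n^{-1}(w'Aw+h'w)$, where $A$ is symmetric, $\|A\|\le C$ and $|h|\le C\sqrt n$. For moderate $\beta$, $\ \mathrm E\,e^{\beta|Q-\mathrm EQ|}\to1$ uniformly in $A$ and $h$.*

*Proof.* See Appendix B. ∎

Any estimator can be confined to an interval around the HT estimator by setting
$$T^L=\widehat\delta^{HT}+[T-\widehat\delta^{HT}]_{L/\sqrt n}.$$
If $|H_y|\le L$, the interval contains $\delta$ and the error does not increase. Otherwise the scaled error is at most $2|H_y|$. It is always at most $L+|H_y|$. Hence
$$r(T^L,y)\le r(T,y)+4\mathrm E[H_y^2;|H_y|>L],\qquad r(T^L,y)\le 2L^2+2\lambda|y|^2/n. \tag{2}$$

## 3 An Efficiency Bound

This section defines the oracle and bounds its risk from below.

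### 3.1 Summaries and the oracle

**Definition 3.1 (Summaries).** A "list of summaries" is a known map $s=(s_1,\dots,s_m)$ with
$$s_l(y)=n^{-1}(y'K_ly+x_l'y),\qquad K_l=K_l',\quad\|K_l\|\le1,\quad|x_l|\le\sqrt n .$$
The list may change with $n$. Write $\ell=\log(3m)$.

Up to harmless constant factors, examples include:

- cross-products of outcomes with covariates or with fixed predictions;
- second moments within or between arms;
- cluster, spatial or network autocovariances about zero;
- the mean squared residual from projecting $y$ on a covariate matrix with any number of columns.

Every list satisfies
$$\|s(y)-s(z)\|_\infty\le n^{-1}|y-z|\,(|y|+|z|+\sqrt n). \tag{3}$$
One more assumption limits its length.

4. (Number of summaries) Under 3(a), $m$ is bounded. Under 3(b), $\ell=o(\sqrt n/\log n)$.

**Definition 3.2 (Oracle risk).** For $t\in\mathbb R^m$, let $\mathcal T(t,\epsilon,B)=\{z\in\mathcal Y_B:\|s(z)-t\|_\infty\le\epsilon\}$. The "oracle risk" is
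$$\rho_n(t,\epsilon,B)=\inf_T\ \sup_{z\in\mathcal T(t,\epsilon,B)}r(T,z),$$
where the infimum is over all estimators. Suprema over empty sets are zero.

### 3.2 The kriging bound

A *weight vector* is a function $a=a(R)\in\mathbb R^{2n}$ with $\mathbf Ra=a$. Put $\mathbf d_a=\mathrm E(a-1)(a-1)'$, so that $\mathbf d_w=\mathbf d$. For positive semi-definite $\Sigma$, define the kriging variance
$$G(\Sigma)=n^{-1}\min_a\operatorname{tr}(\mathbf d_a\Sigma)=n^{-1}\mathrm E\big[1'\Sigma1-1'\Sigma(\mathbf R\Sigma\mathbf R)^{(-)}\Sigma1\big],$$
where $(\cdot)^{(-)}$ is the Moore-Penrose inverse. By the formula for Gaussian conditional variances, $G(\Sigma)$ is the smallest average risk of any estimator when the schedule is drawn from $N(\mu,\Sigma)$ independently of $R$. This functional is also the objective in the semidefinite program of Chen, Valiant and Valiant (2020).

**Definition 3.3 (Kriging bound).** The "kriging bound" $\gamma_n(t,\eta,B)$ is the supremum of $G(\Sigma+\Omega)$ over vectors $\mu$ and positive semi-definite $\Sigma,\Omega$ such that
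$$\sum_i(\mu_i^2+\Sigma_{ii})^2\le nB^4,\qquad \max_l\big|s_l(\mu)+n^{-1}\operatorname{tr}(K_l\Sigma)-t_l\big|\le\eta,\qquad \|\Sigma\|\le\frac{\eta n}{\ell}, \tag{4}$$
and $\operatorname{tr}\Omega\le\eta n$.

The law $N(\mu,\Sigma)$ matches the summaries and has no dominant direction. The matrix $\Omega$ represents perturbations that barely change the summaries but can change $\delta$ by much more than a standard error.

### 3.3 The oracle cannot beat the bound

The use of a Gaussian prior that concentrates on a quadratic class follows Pinsker (1980).

**Theorem 3.4.** *Suppose Assumptions 1–3 hold, and fix $B$ and $\epsilon\in(0,1]$. There is an $\eta>0$ such that, for all large $n$ and all $t$,*
$$\gamma_n(t,\eta,B)\le\rho_n(t,\epsilon,2B)+\epsilon .$$

*Proof.* Constants $L$, $\tau$ and $\eta\le\epsilon/3$ will be chosen in that order. Take $(\mu,\Sigma,\Omega)$ feasible in Definition 3.3. Draw $U\sim N(\mu,\Sigma)$ and $W\sim N(0,\Omega)$ independently, and set
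$$Y=U+W,\qquad Z=[Y]_\tau.$$
By (4), $\mathrm E\sum_iU_i^4\le3nB^4$ and $\mathrm E|Y|^4\le3(\mathrm E|Y|^2)^2\le Cn^2$. Both $|Y-Z|$ and $|U-Z|$ are at most $|U-[U]_\tau|+|W|$. Thus
$$\mathrm E|Y-Z|^2\le n\theta^2,\qquad\mathrm E|U-Z|^2\le n\theta^2,\qquad\theta^2:=6B^4/\tau^2+2\eta. \tag{5}$$

The first task is to show that $Z$ usually lies in $\mathcal T=\mathcal T(t,\epsilon,2B)$.

The sum $\sum_i[U_i]_\tau^4$ has mean at most $3nB^4$. The Gaussian Poincaré inequality, $\operatorname{Var}f(U)\le\|\Sigma\|\,\mathrm E|\nabla f(U)|^2$, bounds its variance by $32\tau^6\eta n^2$. It differs from $\sum_iZ_i^4$ by at most $4\tau^3\sqrt{2n}\,|W|$. Chebyshev's inequality gives $\Pr(Z\notin\mathcal Y_{2B})\le C\tau^6\eta$.

Next write $U=\mu+\Sigma^{1/2}\zeta$ with $\zeta$ standard normal. Then
$$n\{s_l(U)-\mathrm Es_l(U)\}=\zeta'A\zeta-\operatorname{tr}A+v'\zeta,$$
where $A=\Sigma^{1/2}K_l\Sigma^{1/2}$ and $v=\Sigma^{1/2}(2K_l\mu+x_l)$. Here $\|A\|\le\|\Sigma\|$ and $\|A\|_F^2+|v|^2\le Cn\|\Sigma\|$. The Hanson-Wright inequality (Rudelson and Vershynin, 2013) states that
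$$\Pr(|\zeta'A\zeta-\operatorname{tr}A|>x)\le2\exp\{-c\min(x^2/\|A\|_F^2,\ x/\|A\|)\}$$
for an absolute $c>0$. Together with the normal tail bound, it shows that $|s_l(U)-\mathrm Es_l(U)|>\epsilon/3$ has probability at most $4e^{-\ell/(C\eta)}$.

By (4), $\|\mathrm Es(U)-t\|_\infty\le\epsilon/3$. By (3) and (5), $\mathrm E\|s(Z)-s(U)\|_\infty\le C\theta$. Altogether,
$$\Pr(Z\notin\mathcal T)\le C\tau^6\eta+C\theta+4m(3m)^{-1/(C\eta)}. \tag{6}$$
The right side can be made arbitrarily small, uniformly in $m$, by taking $\tau$ large and then $\eta$ small.

Now let $T$ have risk at most $\bar\rho$ on $\mathcal T$. Because the HT estimator is available, it suffices to consider $\bar\rho\le C$. Estimate $\delta(Y)$ by applying $T^L$ to $Z$ and adding the HT estimator for $Y-Z$. This uses only $(R,\mathbf RY)$, so
$$G(\Sigma+\Omega)^{1/2}\le\{\mathrm E\,r(T^L,Z)\}^{1/2}+\lambda^{1/2}\theta .$$
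Use Lemma 2.1(i) to choose $L$ so that, for large $n$, the remainder in the first part of (2) is at most $\epsilon/3$ on $\mathcal Y_{2B}$. Off $\mathcal T$, use the second part of (2), $|Z|\le|Y|$ and the Cauchy-Schwarz inequality. This gives
$$\mathrm E\,r(T^L,Z)\le\bar\rho+\epsilon/3+C(L^2+1)\Pr(Z\notin\mathcal T)^{1/2}.$$
By (5) and (6), $\tau$ and $\eta$ can be chosen so that $G(\Sigma+\Omega)\le\bar\rho+\epsilon$. ∎

## 4 Efficient Estimation for General Designs

The oracle cannot be imitated by estimating $s(y)$, because $s(y)$ is generally unidentified. Instead, this section builds a list of kriging estimators and combines them according to their identified differences in precision.

### 4.1 Affine estimators

**Definition 4.1 (Root-$n$ affine estimators).** The class $\mathcal A_\Lambda$ consists of the estimators $T=n^{-1}(a'y+c)$, where $a$ is a weight vector, $c=c(R)$, $\|\mathbf d_a\|\le\Lambda$ and $\mathrm Ec^2\le\Lambda n$.

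The weights may depend on the whole assignment in any way. Their bias can be removed at negligible cost.

**Lemma 4.2.** *Under Assumption 2, let $T\in\mathcal A_\Lambda$ and $e=\mathrm Ea-1$. Let $\widetilde T$ have weights $\tilde a=a-e\circ w$ and intercept $c-\mathrm Ec$. Then $\mathrm E\tilde a=1$, $\widetilde T$ is unbiased, $\widetilde T\in\mathcal A_{2(1+\lambda)\Lambda}$, and*
$$r(\widetilde T,y)^{1/2}\le r(T,y)^{1/2}+\Big(\frac\lambda n\sum_ie_i^2y_i^2\Big)^{1/2},\qquad|e|^2\le\Lambda. \tag{7}$$

*Proof.* Since $ee'\preceq\mathbf d_a$, we have $|e|^2\le\Lambda$. The remaining claims follow from the identity
$$n(\widetilde T-\delta)=n(T-\mathrm ET)-\xi'(e\circ y).\qquad∎$$

By (1), the last term in the first inequality of (7) is $O(n^{-1/4})$ on $\mathcal Y_B$.

### 4.2 Combining many estimators (-or- Putting the post-hoc test of precision to work)

Take $T_1,\dots,T_M\in\mathcal A_\Lambda$ and replace each by its unbiased version. Then
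$$g_j(y):=r(T_j,y)-r(\widehat\delta^{HT},y)=n^{-1}\big(y'\Delta_jy+2h_j'y+\mathrm Ec_j^2\big),$$
where
$$\Delta_j=\mathbf d_{a_j}-\mathbf d=\mathrm E[a_ja_j'-ww'],\qquad h_j=\mathrm E[c_j(a_j-1)].$$
The entry $(\Delta_j)_{ik}$ vanishes whenever $\pi_{ik}=0$, so $g_j$ is identified. Let $\Gamma_j$ have entries $(\Delta_j)_{ik}\pi_i\pi_k/\pi_{ik}$, with zeros where $\pi_{ik}=0$.

**Definition 4.3 (Combined estimator).** Given $\tau,L\ge1$, put $v=w\circ[y]_\tau$ and $\beta=\tau\log(2M)$. Let
$$\widehat g_j=n^{-1}\big(v'\Gamma_jv+2h_j'v+\mathrm Ec_j^2\big),\qquad\widehat q_j=\frac{e^{-\beta\widehat g_j}}{\sum_ke^{-\beta\widehat g_k}} .$$
The "combined estimator" is $\widehat T=(\sum_j\widehat q_jT_j)^L$.

Exponential weighting of unbiased risk estimates is familiar from Leung and Barron (2006). Here the weights must be stable enough that their dependence on the assignment does not affect the first-order error.

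**Theorem 4.4.** *Suppose Assumptions 1–3 hold and $\log(2M)$ is moderate. Fix $B$, $\Lambda$ and $\epsilon>0$. There are $\tau$ and $L$ such that, for all large $n$, all lists of at most $M$ members of $\mathcal A_\Lambda$, and all $y\in\mathcal Y_B$,*
$$r(\widehat T,y)\le\min_jr(T_j,y)+\epsilon .$$

*Proof.* By Lemma 4.2, the $T_j$ may be taken to be unbiased. We have $\|\Delta_j\|\le C$ and $|h_j|^2\le\|\mathbf d_{a_j}\|\,\mathrm Ec_j^2\le Cn$.

Since $1+\mathbf d_{ik}=\pi_{ik}/(\pi_i\pi_k)$, it follows that $\Gamma_j=\Delta_j-\Gamma_j\circ\mathbf d$. Also $|(\Gamma_j)_{ik}|\le|(\Delta_j)_{ik}|/p$. By the Cauchy-Schwarz inequality, each absolute row sum of the symmetric matrix $\Gamma_j\circ\mathbf d$ is at most $\|\Delta_j\|\lambda/p$. Hence $\|\Gamma_j\|\le C$.

Let $\bar g_j=\mathrm E\widehat g_j=g_j([y]_\tau)$. By (1), $|\bar g_j-g_j(y)|\le C/\tau$. Define the nonrandom probability weights $q_j\propto e^{-\beta\bar g_j}$. They minimize $\sum_jq_j(\bar g_j+\beta^{-1}\log q_j)$, so
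$$\sum_jq_j\bar g_j\le\min_j\bar g_j+1/\tau.$$
Put $X_j=\sqrt n(T_j-\delta)$ and $X=\sum_jq_jX_j$. Then $\mathrm EX_j^2\le C$, and convexity gives
$$\mathrm EX^2\le\sum_jq_jr(T_j,y)\le\min_jr(T_j,y)+C/\tau. \tag{8}$$

Let $S_j=e^{-\beta(\widehat g_j-\bar g_j)}$. For fixed $\tau$, Lemma 2.1(ii) gives $\max_j\mathrm E(S_j-1)^2\to0$, uniformly over lists and schedules. Therefore
$$\mathrm E\Big|\sum_jq_jS_j-1\Big|\to0,\qquad\mathrm E\Big|\sum_jq_jS_jX_j-X\Big|\to0 .$$
Since $\widehat q_j=q_jS_j/\sum_kq_kS_k$, the difference $\sum_j\widehat q_jX_j-X$ tends to zero in probability, uniformly.

The quantity $\sqrt n\,|\widehat T-(\sum_jq_jT_j)^L|$ is bounded both by the absolute value of that difference and by $2L$. It therefore tends to zero in mean square. Now apply (2), (8) and Lemma 2.1(i), with $\tau$ and $L$ large. ∎

### 4.3 Choosing the estimators to combine

The next lemma divides any distribution of schedules into a moderate amount of information, after which the conditions in (4) usually hold. Its proof is an energy-increment argument in the manner of Frieze and Kannan (1999). The logarithmic dependence on dimension parallels results on learning quantum states (Aaronson et al., 2018).

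**Lemma 4.5.** *Suppose Assumption 4 holds, and fix $B$ and $\eta\in(0,1]$. There is a sequence $M$, with $\log(2M)$ moderate, that has the following property. For any finitely supported distribution on $\mathcal Y_B$, any partition of its support into at most $B$ cells can be refined into at most $M$ cells so that, with probability at least $1-2\eta$,*
$$\|\operatorname{Cov}(y\mid\text{cell})\|\le\eta n/\ell\quad\text{and}\quad\|s(y)-\mathrm E[s\mid\text{cell}]\|_\infty\le\eta. \tag{9}$$

*Proof.* See Appendix B. ∎

Each cell will receive its own regularized kriging estimator. Given $\Sigma$ with $\operatorname{tr}\Sigma\le2nB^2$, let $a_\Sigma$ minimize the coercive convex function
$$\operatorname{tr}(\mathbf d_a\Sigma)+\eta n\|\mathbf d_a\|=\max_{\Omega\succeq0,\ \operatorname{tr}\Omega\le\eta n}\operatorname{tr}\{\mathbf d_a(\Sigma+\Omega)\}.$$
The expression being maximized is convex in $a$ and linear in $\Omega$, and $\Omega$ ranges over a compact convex set. The minimum and maximum can therefore be exchanged (Sion, 1958). Comparison with $a=w$ then gives
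$$n^{-1}\operatorname{tr}(\mathbf d_{a_\Sigma}\Sigma)+\eta\|\mathbf d_{a_\Sigma}\|=\max_\Omega G(\Sigma+\Omega)\le C_B:=\lambda(2B^2+1). \tag{10}$$
Thus the perturbation $\Omega$ forces the weights to be root-$n$ accurate for every schedule. This is what allows Theorem 4.4 to be applied.

**Theorem 4.6.** *Under Assumptions 1–4, there is a sequence of estimators $\widehat\delta^*$, built only from the design and the map $s$, such that for every $B$ and $\eta>0$,*
$$\limsup_n\ \sup_{y\in\mathcal Y_B}\big\{r(\widehat\delta^*,y)-\gamma_n(s(y),\eta,B)\big\}\le0 .$$

*Proof.* First fix $B$ and $\eta\le1$. Let $B(y)$ be the least positive integer with $y\in\mathcal Y_{B(y)}$, and write $\gamma(y)=\gamma_n(s(y),\eta,B(y))$.

Let $P$ be any finitely supported distribution on $\mathcal Y_B$. Apply Lemma 4.5, starting from the level sets of $B(y)$. To a cell with mean $\mu$ and covariance $\Sigma$, assign the estimator
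$$T_{\rm cell}=n^{-1}\{1'\mu+a_\Sigma'(y-\mu)\}.$$
Its error is $n^{-1}(a_\Sigma-1)'(y-\mu)$. By (10) and $|\mu|^2\le2nB^2$, it belongs to $\mathcal A_\Lambda$ with $\Lambda=2B^2C_B/\eta$. Its average risk over the cell is $n^{-1}\operatorname{tr}(\mathbf d_{a_\Sigma}\Sigma)\le C_B$.

If $y$ in this cell satisfies (9), then $(\mu,\Sigma)$ satisfies (4) with $t=s(y)$ and $B(y)$ in place of $B$. The fourth-moment condition follows from Jensen's inequality. By (10), the cell's average risk is then at most $\gamma(y)$. So for every $P$ there is a list of at most $M$ members of $\mathcal A_\Lambda$ with
$$\mathrm E_P\big[\min_jr(T_j,y)-\gamma(y)\big]\le2\eta C_B. \tag{11}$$

Let $\mathcal N$ be a union of finite Euclidean 1-nets of $\mathcal Y_1,\dots,\mathcal Y_B$, each contained in the set it covers. Every list defines a vector
$$\big(\min_jr(T_j,y)-\gamma(y)\big)_{y\in\mathcal N}.$$
Some finite convex combination of these vectors has every coordinate below $(2C_B+1)\eta$. Otherwise, separating their convex hull from that open orthant would give a distribution $P$ on $\mathcal N$ contradicting (11).

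Form the combined estimator for each list in this convex combination, and average them with the same coefficients. Call the result $\widehat\delta_{B,\eta}$.

Every $y\in\mathcal Y_B$ is within distance 1 of some $z\in\mathcal N$ with $B(z)\le B(y)$. Between $y$ and $z$, the summaries and the risks of members of $\mathcal A_\Lambda$ change by $O(n^{-1/2})$. Convexity of the risk and Theorem 4.4, with $\epsilon=\eta$, now give
$$r(\widehat\delta_{B,\eta},y)\le\gamma_n(s(y),2\eta,B(y))+(2C_B+3)\eta \tag{12}$$
for all large $n$ and all $y\in\mathcal Y_B$.

Finally, put $\eta_k=1/\{k(2C_k+3)\}$ and $\widehat\delta^*=\widehat\delta_{k,\eta_k}$, where $k=k(n)\to\infty$ slowly enough that (12) holds. The result follows because $\gamma_n$ is nondecreasing in its last two arguments. ∎

### 4.4 Conclusions about the efficient estimator

The two halves can now be joined to give the main result.

**Theorem 4.7.** *Suppose Assumptions 1–4 hold.*

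*(i) For every $B$ and $\epsilon>0$,*
$$\limsup_n\ \sup_{y\in\mathcal Y_B}\big\{r(\widehat\delta^*,y)-\rho_n(s(y),\epsilon,2B)\big\}\le0 .$$

*(ii) For every sequence $t=(t_n)$, applying $\sup_B\inf_{\epsilon>0}\limsup_n$ to each of*
$$\rho_n(t_n,\epsilon,B),\qquad\sup_{y\in\mathcal T(t_n,\epsilon,B)}r(\widehat\delta^*,y),\qquad\gamma_n(t_n,\epsilon,B)$$
*gives the same value $V(t)\in[0,\infty]$, the "efficiency bound."*

*Proof.* For (i), apply Theorem 3.4 with an arbitrarily small $\epsilon'\le\epsilon$, and then Theorem 4.6.

For (ii), the first quantity is at most the second by definition. By Theorem 4.6, the second is at most $\gamma_n(t_n,2\epsilon,B)+o(1)$. Theorem 3.4 bounds the iterated limit of the third by that of the first. ∎

**Corollary 4.7.1 (No harm).** *Under Assumptions 1–4, let $T$ be any sequence of estimators with $r(T,y)\le f_n(s(y))+o(1)$ uniformly on $\mathcal Y_{2B}$. Suppose the $f_n$ have a common modulus of continuity in $\|\cdot\|_\infty$ on the sets $s(\mathcal Y_{2B})$. Then $r(\widehat\delta^*,y)\le f_n(s(y))+o(1)$ uniformly on $\mathcal Y_B$.*

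*Proof.* The oracle may use $T$. Apply Theorem 4.7(i) and let $\epsilon\downarrow0$. ∎

**Remark 2.** The competitor $T$ need not be known when $\widehat\delta^*$ is built. All attainable risk formulas of this kind are therefore attained at once. Nor is there a first-order cost to lengthening the list within Assumption 4, since doing so can only lower the oracle risk.

## 5 When Is Regression Adjustment Efficient?

This section evaluates $V$ for two lists of summaries. Both calculations use the following lemma.

**Lemma 5.1.** *Suppose Assumptions 1 and 2 hold, and fix $B$ and $\eta\le1$. Let $(\mu,\Sigma)$ satisfy (4) with $\Sigma$ positive definite, and put $\Psi=\mathrm E(\mathbf R\Sigma\mathbf R)^{(-)}$. Then*
$$\min_{a:\,\mathrm Ea=1}\operatorname{tr}(\mathbf d_a\Sigma)=1'\Psi^{-1}1-1'\Sigma1\le n\gamma_n(t,\eta,B)+o(n).$$
*The unique minimizer is $a=(\mathbf R\Sigma\mathbf R)^{(-)}\Psi^{-1}1$.*

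*Proof.* The matrix $\Psi$ is positive definite because every $\pi_i>0$. If $\mathrm Ea=1$, then $\operatorname{tr}(\mathbf d_a\Sigma)=\mathrm E\,a'\Sigma a-1'\Sigma1$. With $\nu=\Psi^{-1}1$, completing the square gives
$$a'\Sigma a\ge2a'\nu-\nu'(\mathbf R\Sigma\mathbf R)^{(-)}\nu.$$
Equality holds only at the stated weights, which have mean 1. Taking expectations proves the identity.

For the inequality, (10) gives $\operatorname{tr}(\mathbf d_{a_\Sigma}\Sigma)\le n\gamma_n$ and $\|\mathbf d_{a_\Sigma}\|\le C_B/\eta$. Apply Lemma 4.2 to $a_\Sigma$ with $c=0$, and take the root mean square of (7) over $y\sim N(0,\Sigma)$. The remainder vanishes because $\Sigma_{ii}\le B^2\sqrt n$. ∎

For diagonal $\Sigma$, the minimum is the Godambe-Joshi bound $\sum_i\Sigma_{ii}(\pi_i^{-1}-1)$. In general, $\Psi$ is the information matrix for a normal mean with missing entries (see, e.g., Schaden and Ullmann, 2020). Theorem 3.4 turns these familiar expressions into bounds for all estimators with outcomes held fixed.

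### 5.1 Optimal regression is efficient for its own summaries

Let $\mathbf x$ be a covariate matrix with $2n$ rows and a fixed number of columns. Middleton's optimal coefficient and its residual are
$$b^{opt}=(\mathbf x'\mathbf d\mathbf x)^{(-)}\mathbf x'\mathbf dy,\qquad u=y-\mathbf xb^{opt}.$$

**Theorem 5.2.** *Suppose Assumptions 1–3 hold and every $\pi_i\le1-p$. Let $y$ and the columns of $\mathbf x$ lie in a fixed $\mathcal Y_B$, and let $b^{opt}$ be bounded. Take as summaries $n^{-1}z'\mathbf dz$ and $n^{-1}\mathbf x'\mathbf dz$, rescaled by constants. Then*
$$V(s(y))=\limsup_n\ n^{-1}u'\mathbf du .$$

*Proof.* The regression estimator with fixed coefficient $b^{opt}$ has risk $n^{-1}(z-\mathbf xb^{opt})'\mathbf d(z-\mathbf xb^{opt})$ at $z$. When $\|s(z)-s(y)\|_\infty\le\epsilon$, this is at most $n^{-1}u'\mathbf du+C\epsilon$. That gives the upper bound.

For the lower bound, take $\mu=\mathbf xb^{opt}$ and $\Sigma=\sigma^2I$, where $\sigma^2=u'\mathbf du/\operatorname{tr}\mathbf d$. This ratio is bounded because $\operatorname{tr}\mathbf d\ge2np$. Since $\mathbf x'\mathbf du=0$, the pair matches the summaries exactly. It satisfies (4) for a larger constant $B$, every $\eta>0$ and all large $n$. If $\sigma>0$, the minimum in Lemma 5.1 is $\sigma^2\operatorname{tr}\mathbf d=u'\mathbf du$. If $\sigma=0$, there is nothing to prove. ∎

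### 5.2 Independent blocks

Suppose the experiment consists of independent copies of a fixed design on $q$ units, with all $\pi_i>0$. Assumptions 1, 2 and 3(b) then hold. Each block has a vector of $2q$ outcomes. Take as summaries the first and second moments of these vectors across blocks. A subscript $\mathrm b$ marks quantities for a single block.

**Theorem 5.3.** *Let $y$ lie in a fixed $\mathcal Y_B$, and let the covariance matrix of its block vectors converge to a positive definite $S$. Then*
$$V(s(y))=q^{-1}\Big(1'\big\{\mathrm E(\mathbf R_{\rm b}S\mathbf R_{\rm b})^{(-)}\big\}^{-1}1-1'S1\Big).$$
*Optimal regression on the $2q$ position-specific intercepts has limiting risk $q^{-1}\operatorname{tr}(\mathbf d_{\rm b}S)$. The two agree for every positive definite $S$ if and only if any two possible sets of observed entries in a block are equal or disjoint.*

*Proof.* For the lower bound, apply Lemma 5.1 with the block mean repeated in $\mu$ and the block covariance repeated along the diagonal of $\Sigma$.

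For the upper bound, the oracle uses $n^{-1}\{1'\mu+a'(z-\mu)\}$ with the minimizing weights of that lemma. These weights have mean 1 and are independent across blocks. The risk is therefore an affine function of the summaries with bounded coefficients, and at $s(y)$ it converges to the stated value. The same calculation with $a=w$ gives the regression risk, since the block mean is an optimal vector of intercepts.

By uniqueness in Lemma 5.1, the two agree exactly when $\mathbf R_{\rm b}Sw_{\rm b}=\mathbf R_{\rm b}\nu$ for a nonrandom vector $\nu$. This says that $(Sw_{\rm b})_i$ is constant on the event $R_i=1$, for each $i$. It holds for all positive definite $S$ exactly when $w_{\rm b}$ itself is constant on each such event, which is the stated condition. ∎

**Remark 3.** Matched pairs and independently assigned clusters satisfy the condition. Otherwise the loss can be arbitrarily large. Let $q=3$, and choose uniformly among the six assignments that use both arms. Let $S=\iota\iota'+\sigma^2I$, where $\iota=(-1,-1,-1,1,1,1)'$ represents a block effect. The regression risk is $4/3+2\sigma^2$. The within-block difference of means shows that $V\le5\sigma^2/2$.

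## 6 The Design Matrix Is Not Enough

The optimal regression coefficient depends on the design only through $\mathbf d$. This section shows that attainability of the oracle risk depends on more, so Assumption 3 cannot simply be dropped. The construction uses bent functions (Rothaus, 1976; Nyberg, 1991).

**Theorem 6.1.** *Let $n=4^k$ and $M=2^h$, with $2\le h\le k$. There is a two-arm design with the same $\pi_i$ and $\mathbf d$ as independent fair coin flips, a set $\mathcal V\subset\mathcal Y_1$, and unbiased $T_1,\dots,T_M\in\mathcal A_6$ with zero intercepts, such that*
$$\max_{y\in\mathcal V}\min_jr(T_j,y)\le\frac1M+\frac1{\sqrt n},\qquad\inf_T\max_{y\in\mathcal V}r(T,y)\ge\frac12 .$$

*Proof.* Index the units by $i=(i_1,i_2)\in\mathbb F_2^k\times\mathbb F_2^k$. For $\omega$ in the same group, put
$$\chi_\omega(i)=(-1)^{\omega\cdot i},\qquad\phi_\omega(i)=n^{-1/2}(-1)^{i_1\cdot i_2}\chi_\omega(i).$$
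The $\phi_\omega$ form an orthonormal basis. Summing first over $i_2$ shows that $1'\phi_\omega=\pm1$.

Draw a sign $\zeta$ and a group element $U$ independently and uniformly, and let $Z=\zeta\chi_U$. Treat unit $i$ when $Z_i=1$. Since $\mathrm EZ=0$ and $\mathrm EZZ'=I$, assignments are fair and pairwise independent. Let $\mathcal V$ consist of the schedules with $y_0=0$ and $y_1=\pm\sqrt n\,\phi_\omega$.

Given $Z$, the map $y_1\mapsto Z\circ y_1$ permutes $\mathcal V$ and leaves the data unchanged. Hence the average risk of any estimator over $\mathcal V$ is at least
$$\frac1{4n}\mathrm E(1'y_1-Z'y_1)^2=\frac{n+n}{4n}=\frac12 .$$

To build the $T_j$, identify $\mathbb F_2^k$ with a field, and let $\psi$ be a linear map from it onto $\mathbb F_2^h$. For $j\in\mathbb F_2^h$, let $\mathcal C_j=\{\omega:\psi(\omega_1\omega_2)=j\}$. Put $\alpha_j=|\mathcal C_j|/n$ and $f_j=\mathbf 1_{\mathcal C_j}-\alpha_j$. We have
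$$\mathbf 1_{\mathcal C_j}(\omega)=M^{-1}\sum_{c\in\mathbb F_2^h}(-1)^{c\cdot j}(-1)^{c\cdot\psi(\omega_1\omega_2)}.$$
For $c\neq0$, the bilinear form $c\cdot\psi(\omega_1\omega_2)$ is nondegenerate. Its sign function therefore has sum $\pm\sqrt n$ against every character. It follows that $|\alpha_j-1/M|\le n^{-1/2}$ and that convolution with $f_j$ has operator norm at most $\sqrt n$.

Put $F_j=\sum_\omega f_j(\omega)\phi_\omega\phi_\omega'$ and
$$T_j=\widehat\delta^{HT}-n^{-1}Z'F_j\{(1+Z)\circ y_1\}.$$
This uses only observed outcomes. Since $Z\circ\phi_\omega=\zeta\phi_{\omega+U}$,
$$n(T_j-\delta)=Z'\{y_0+(I-F_j)y_1\}-\sum_\omega(\phi_\omega'y_1)(1'\phi_\omega)f_j(\omega+U).$$
Both terms have mean zero. They are uncorrelated, because the first is odd in $\zeta$ and the second does not involve it. The first has variance at most $5|y|^2$, since $\|I-F_j\|\le2$. The second has variance at most $|y_1|^2$, by the convolution bound. Thus $T_j$ is unbiased and belongs to $\mathcal A_6$.

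Finally, if $y\in\mathcal V$ has its index $\omega$ in $\mathcal C_j$, the two terms give
$$r(T_j,y)=\alpha_j^2+\alpha_j(1-\alpha_j)=\alpha_j.\qquad∎$$

**Remark 4.** Take the summaries $s_j=r(T_j,\cdot)/6$. On $\mathcal V$, the oracle risk is at most $1/M+n^{-1/2}+6\epsilon$. The conclusion of Theorem 4.7(i) therefore fails for every estimator, already with four summaries. Assumptions 1 and 2 hold, and under independent coin flips the conclusion is true.

## Appendix A: Notation Index

| Symbol | Meaning |
|---|---|
| $y$, $\delta$, $\mathcal Y_B$ | Stacked schedule, average treatment effect, fourth-moment ball |
| $R$, $w$, $\xi$ | Observation indicators, HT weights, centered HT weights |
| $\mathbf d$, $\mathbf d_a$ | Second-moment matrices of $w-1$ and $a-1$ |
| $r(T,y)$ | $n$ times the mean squared error |
| $s$, $m$, $\ell$ | List of summaries, its length, $\log(3m)$ |
| $\rho_n$, $G$, $\gamma_n$, $V$ | Oracle risk, kriging variance, kriging bound, efficiency bound |
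| $\mathcal A_\Lambda$ | Root-$n$ affine estimators |

## Appendix B: Supplementary Proofs

**Proof of Lemma 2.1.** For (i), first consider uniformly bounded schedules. Under 3(b), $H_y$ is uniformly sub-Gaussian. Under 3(a), every sequence of such schedules has a subsequence along which $H_y$ converges in law and its second moment converges to that of the limit. In both cases the squares are uniformly integrable.

For $y\in\mathcal Y_B$, write $H_y=H_1+H_2$ with $H_1=H_{[y]_\tau}$. By (1), $\mathrm EH_2^2\le\lambda B^4/\tau^2$. Also
$$\mathrm E[H_y^2;|H_y|>L]\le4\mathrm E[H_1^2;|H_1|>L/2]+4\mathrm EH_2^2 .$$
Let $n$, then $L$, then $\tau$ tend to infinity.

For (ii) under 3(b), split $A$ into its positive and negative parts $A_\pm$. Each $f=|A_\pm^{1/2}w|$ is convex and $C$-Lipschitz in $R$, and is at most $C\sqrt n$. Hence
$$|f^2-\mathrm Ef^2|\le C\sqrt n\,|f-\mathrm Ef|+C.$$
The term $h'w$ is linear and $C\sqrt n$-Lipschitz. So $\sqrt n(Q-\mathrm EQ)$ is uniformly sub-Gaussian, which suffices for $\beta=o(\sqrt n)$.

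For (ii) under 3(a), both $Q$ and $\beta$ are bounded, so it suffices to show that $\mathrm E|Q-\mathrm EQ|\to0$. The part of $Q$ that is linear in $\xi$ has variance $O(1/n)$. For the quadratic part, let $\varphi$ be the sign of $\xi'A\xi-\operatorname{tr}(A\mathbf d)$ minus the mean of that sign. Put $F=\mathrm E[\varphi\,\xi\xi']$. Then
$$\mathrm E|\xi'A\xi-\operatorname{tr}(A\mathbf d)|=\operatorname{tr}(AF)\le C\sqrt n\,\|F\|_F .$$
It remains to show that $\|F\|_F^2=o(n)$.

Fix $k$, and take independent copies $(\varphi_j,\xi^{(j)})$ of $(\varphi,\xi)$, for $j\le k$. Put $X_j=n^{-1/2}\xi'\xi^{(j)}$ and $v_{jl}=n^{-1}\xi^{(j)\prime}\mathbf d\xi^{(l)}$. Since $\mathrm E\varphi=0$ and $|\varphi|\le2$,
$$\frac{\|F\|_F^2}n=\mathrm E\Big[\varphi\,\frac1k\sum_j\varphi_j(X_j^2-v_{jj})\Big]\le2\,\mathrm E\Big|\frac1k\sum_j\varphi_j(X_j^2-v_{jj})\Big|. \tag{13}$$
The $v_{jj}$ are bounded. For $j\ne l$, $\mathrm Ev_{jl}^2=n^{-2}\operatorname{tr}(\mathbf d^4)=O(1/n)$. With probability tending to one, therefore, all off-diagonal $|v_{jl}|$ are at most $n^{-1/4}$.

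Condition on any sequence of copies in this event, and pass to a subsequence along which the $v_{jj}$ and $\varphi_j$ converge. The entries of the copies are bounded by $1/p$. By 3(a) and the Cramér-Wold device, the $X_j$ converge jointly to independent normal variables. By part (i), their squares are uniformly integrable. The conditional expectation of the last absolute value in (13) thus has limit at most $Ck^{-1/2}$.

Off the event, that conditional expectation is bounded. Hence $\limsup_n\|F\|_F^2/n\le Ck^{-1/2}$ for every $k$. The sequences $A$ and $h$ were arbitrary, so the convergence is uniform. ∎

**Proof of Lemma 4.5.** Apply either of the following refinements for as long as one is available. When neither is, (9) holds with probability at least $1-2\eta$. Each potential used below is nondecreasing under every refinement.

*First refinement.* Suppose the first condition in (9) fails with probability greater than $\eta$. In each offending cell, take a leading unit eigenvector $v$ of the covariance. Split the cell according to $v'y$, using intervals of length $\sqrt{\eta n/\ell}$. By (1), there are at most $C\sqrt\ell$ parts.

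Within each part, $v'y$ has variance at most $\eta n/(4\ell)$. The potential $\mathrm E|\mathrm E[y\mid\text{cell}]|^2$ therefore rises by at least $3\eta^2n/(4\ell)$. It never exceeds $2nB^2$, so this refinement occurs at most $C\ell$ times.

*Second refinement.* Suppose the second condition fails with probability greater than $\eta$. Split each cell according to the first violated index $l$ and the sign of the violation, with one further part for no violation. There are at most $3m$ parts. On a part with a violation, the conditional mean of the corresponding $s_l$ moves by more than $\eta$. Thus
$$\mathrm E\big\|\mathrm E[s\mid\text{new cell}]-\mathrm E[s\mid\text{old cell}]\big\|_\infty^2\ge\eta^3. \tag{14}$$
The potential $\mathrm E|\mathrm E[s\mid\text{cell}]|^2$ is at most $Cm$, so this refinement occurs at most $Cm$ times.

For a bound on the number of steps that is free of $m$, define the unit vector
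$$\tilde y=\frac{\big(y',\ \sqrt n,\ \sqrt{2nB^2-|y|^2}\big)'}{\sqrt{n(2B^2+1)}} .$$
Each summary can be written $s_l(y)=\tilde y'\widetilde K_l\tilde y$ with $\|\widetilde K_l\|\le C$. The matrix $\Pi=\mathrm E[\tilde y\tilde y'\mid\text{cell}]$ is positive semi-definite with trace one. Hence the potential $\mathrm E\operatorname{tr}(\Pi\log\Pi)$ lies in $[-\log(2n+2),0]$.

Since $\Pi_{\rm old}$ is the conditional mean of $\Pi_{\rm new}$, a refinement raises this potential by
$$\mathrm E\operatorname{tr}\{\Pi_{\rm new}(\log\Pi_{\rm new}-\log\Pi_{\rm old})\}\ge\tfrac12\mathrm E\|\Pi_{\rm new}-\Pi_{\rm old}\|_1^2 .$$
Here $\|\cdot\|_1$ is the trace norm. The inequality holds before taking expectations, for any two positive semi-definite matrices of trace one, by the quantum Pinsker inequality (Hiai, Ohya and Tsukada, 1981). By (14), the right side is at least $\eta^3/C$. So the second refinement also occurs at most $C\log n$ times.

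The final number of cells therefore satisfies
$$\log M\le\log B+C\ell\log(C\ell)+C\ell\min(m,\log n),$$
which is moderate by Assumption 4. ∎
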